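# A Short Proof of the Finite Time Bound and Convergence of the Exploration/Selection Algorithm With a Positive Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we give a short proof of the finite time bound of Destrempes, Angers, and Mignotte for the Exploration/Selection (ES) algorithm, and of the convergence in probability that follows from it. The setting is theirs: a finite search space, a positive exploration kernel, $m\ge 2$ solutions, and exploration probabilities $t^{-1/\tau}$ with $\tau\ge 1$. The bound is obtained, with its original constants, from one conditional expectation. A factorization of that bound reduces convergence to one induction, which is the same for every $\tau\ge1$ and uses no analysis beyond $1+x\le e^x$. For $\tau>1$, the same induction gives the rate $t^{-(m-1)/\tau}$ with an explicit constant.**

***Index Terms*—Chung's lemma, Exploration/Selection algorithm, finite time bounds, rate of convergence, stochastic optimization.**

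## I. Introduction

GLOBAL minimization over a large finite set is a recurring task in Bayesian image analysis, where the best labels and parameters are those of least energy. The Exploration/Selection (ES) algorithm addresses this task with a population of solutions. At each step, a member either makes a random move or copies the best member. All members may move at once, so an optimum that has been found can be lost, and convergence requires an argument.

The algorithm is due to François [2], who analyzes it within the framework of simulated annealing, for moves along the edges of a graph. In [3], it is adapted to the estimation of hidden Markov random field models, under the name of Exploration/Selection/Estimation (ESE) procedure. See [4] for a survey of Markov chain methods for evolutionary algorithms, and [5] for recent results on the occupation measures of chains with vanishing mutation rates.

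In [1], Destrempes, Angers, and Mignotte apply the ESE procedure to the fusion of colors and textures. Their main result [1, Th. 2] assumes a positive exploration kernel, and bounds the probability of failure at time $t+1$ in terms of the one at time $t$. Convergence [1, Cor. 1] then rests on a lemma about the associated recursion [1, Lemma 1], whose proof is the longest part of the argument. In this paper, we prove all three statements. The identifiability theorem of [1] is independent of them and is not discussed.

Recursions of this kind are familiar in stochastic approximation. The classical tool is Chung's lemma [6], and a general non-asymptotic form of it is proved in [7]. Checking a guessed polynomial bound by induction is also a standard device there; see, for instance, [8]. We borrow that device. We also keep from [1] the use of the conditional independence of the new solutions. What we add is a factorization of the ES recursion, together with a choice of exponent for which the induction runs from $t=1$ for all values of the parameters. To our knowledge, this argument has not appeared before.

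The resulting proof differs from the one in [1] in the following respects: 1) the transition matrix on populations is never written down or summed; 2) the cases $\tau=1$ and $\tau>1$ are not separated; 3) no recursion is solved, and no series or infinite product is estimated; and 4) convergence comes with a bound in closed form.

Section II describes the algorithm, and Section III states the results. Section IV compares the proof with the other available ones. The complete proof of the bound and of convergence is in Appendix I. Appendix II treats the exact order of convergence, which is not needed for the main result.

## II. The ES Algorithm

### A. Process Considered

Let $f$ be a real function on a finite nonempty set $A$, with minimum $f_*$. Let $a(\psi,\psi')$ be a Markov kernel on $A$, called the exploration kernel. We fix an integer $m\ge2$ and a real number $\tau\ge1$, and we write
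$$p_t=t^{-1/\tau},\qquad t=1,2,\dots$$

A population is a vector $\vec\psi=(\psi_1,\dots,\psi_m)\in A^m$. Its best member $\alpha(\vec\psi)$ is the first component at which $f$ is smallest. The algorithm is the Markov chain $(\vec\psi^{[t]})_{t\ge1}$ of Table I. Its transitions are those of [1, eq. (38)].

**TABLE I. THE ES ALGORITHM**

| Step | Operation |
|---|---|
| Start | Draw $\vec\psi^{[1]}$ from an arbitrary distribution on $A^m$. |
| $t\to t+1$ | Independently for $l=1,\dots,m$, perform one of the two operations below. |
| Exploration | With probability $p_t$, draw $\psi_l^{[t+1]}$ from $a(\psi_l^{[t]},\cdot)$. |
| Selection | Otherwise, put $\psi_l^{[t+1]}=\alpha(\vec\psi^{[t]})$. |

### B. Probability of Failure

Fix $\varepsilon>0$. We call a solution $\psi$ *good* if $f(\psi)<f_*+\varepsilon$, and *bad* otherwise. Set
$$u_t=\Pr\left\{f(\alpha(\vec\psi^{[t]}))\ge f_*+\varepsilon\right\},\qquad P_\varepsilon=\min_{\psi\in A}\ \sum_{\psi'\text{ good}}a(\psi,\psi'). \tag{1}$$
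Thus, $u_t$ is the probability that all $m$ solutions are bad at time $t$.

The hypothesis made in [1] is that the kernel is positive:
$$a(\psi,\psi')>0\quad\text{for all }\psi,\psi'\in A. \tag{2}$$
It implies $P_\varepsilon>0$, because $A$ is finite and contains a good solution.

## III. Convergence of the Algorithm

### A. Finite Time Bound

The first statement is [1, Th. 2]. It holds for any kernel, whether or not (2) is satisfied.

*Theorem 1:* For all $t\ge1$ and $\varepsilon>0$,
$$u_{t+1}\le p_t^m(1-P_\varepsilon)^m(1-u_t)+(1-P_\varepsilon p_t)^m u_t. \tag{3}$$

The next statement turns (3) into a closed form.

*Lemma 1:* Let $0<P\le1$, $m\ge2$, and $\tau\ge1$. Suppose that the numbers $b_t\in[0,1]$ satisfy
$$b_{t+1}\le p_t^m(1-P)^m(1-b_t)+(1-Pp_t)^m b_t,\qquad t\ge1. \tag{4}$$
Then, for all $t\ge1$,
$$b_t\le P^{-1}t^{-r},\qquad\text{where } r=(m-1)\min\{P,1/\tau\}. \tag{5}$$

Both proofs are given in Appendix I.

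The sequence of [1, Lemma 1] is defined by $b_1=1$ and equality in (4). It stays in $[0,1]$, since each new term is a convex combination of two numbers in that interval. Hence (5) contains the conclusion $b_t\to0$ of that lemma. We also recover [1, Cor. 1], in a quantitative form.

*Corollary 1:* Assume (2), or merely $P_\varepsilon>0$. Then, for all $t\ge1$,
$$u_t\le P_\varepsilon^{-1}\,t^{-(m-1)\min\{P_\varepsilon,\,1/\tau\}}.$$
In particular, $u_t\to0$.

*Proof:* By Theorem 1, Lemma 1 applies to $b_t=u_t$ and $P=P_\varepsilon$. ■

For $\varepsilon$ small enough, the good solutions are exactly the minimizers of $f$. So, under (2), the probability that the best member is a global minimizer tends to 1. This covers the ESE procedure of [1], which is the ES algorithm with a kernel designed to satisfy (2).

### B. Order of Convergence

For $\tau>1$, an order of convergence is announced without details in [1, App. II]. The induction behind Lemma 1 yields the exact order when it is started at a later time.

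*Proposition 1:* Let $\tau>1$.

1) Every sequence as in Lemma 1 satisfies, for all $t\ge1$,
$$b_t\le P^{-1}(s/t)^{(m-1)/\tau},\qquad\text{where } s=\left\lceil (P\tau)^{-\tau/(\tau-1)}\right\rceil. \tag{6}$$
In particular, if $P_\varepsilon>0$, then (6) holds for $u_t$ with $P=P_\varepsilon$.

2) Assume (2), and assume that a bad solution exists. Then $Q=\min_\psi\sum_{\psi'\text{ bad}}a(\psi,\psi')$ is positive, and
$$u_t\ge \frac{Q^m}{m}\,t^{-(m-1)/\tau},\qquad t\ge2. \tag{7}$$

The proof is in Appendix II, where we also show that the rate in (6) can fail for $\tau=1$.

The constants in (5) and (6) are crude when $P$ is small. For numerical confidence levels, it is better to iterate the recursion, as is done in [1]. Since (3) has the original constants, those computations are unaffected.

## IV. Comparison With Other Proofs

In [1], Theorem 1 is obtained by writing the transition matrix on $A^m$, exchanging two integrals, splitting the domain, and bounding each part. Our proof rests on the same independence, but it estimates a single new solution and takes an $m$th power. The larger saving is in the passage from (3) to convergence, for which we know of three other routes.

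1) *The original proof.* For $\tau>1$, the argument of [1] reduces to even times and freezes the coefficients on $[t,2t]$. It then compares $b_k$ with the frozen recursion, solves that recursion, and evaluates two limits. For $\tau=1$, a second argument uses an infinite product and the tail of a series.

2) *Chung's lemma.* One can weaken (4) to $b_{t+1}\le(1-Pp_t)b_t+p_t^m$ and quote [6] or [7, Lemma 2.4], after lowering the exponent of the last term if $\tau=1$. This moves the work into the quoted result. Its proof in [7] uses a general comparison theorem, followed by two cases, each with an integral test.

3) *The folklore threshold argument.* Given $\delta>0$, the weakened recursion gives $b_{t+1}-\delta\le(1-Pp_t)(b_t-\delta)$ beyond a threshold that depends on $\delta$. One iterates this inequality, deduces from $\sum p_t=\infty$ that the resulting product vanishes, takes an upper limit, and lets $\delta\to0$. This is the shortest of the three routes. To extract a rate from it, one must also estimate the partial sums and choose $\delta$ as a function of $t$.

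The proof in Appendix I needs no threshold, auxiliary parameter, divergent series, or iterated limit. The reason is that both terms of (4) can be made to carry the factor $(1-Pp_t)^m$. One of these $m$ factors absorbs the risk of losing a good solution. The other $m-1$ factors produce the decay.

## V. Conclusion

For a positive kernel, $m\ge2$, and $\tau\ge1$, the finite time bound of [1] and the convergence of the ES algorithm follow from one conditional expectation and one induction. The induction gives an explicit polynomial bound, and for $\tau>1$ it gives the exact order whenever a bad solution exists.

The convergence proof requires $P_\varepsilon>0$. It therefore does not replace the analysis in [2] of kernels that need several moves to reach a good solution.

## Appendix I

This appendix contains the proofs of Theorem 1 and Lemma 1. We write $p$ for $p_t$, and we note that $1/t\le p\le1$.

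*Proof (of Theorem 1):* Let $I_t$ equal 1 if $\alpha(\vec\psi^{[t]})$ is bad, and 0 otherwise. Given $\vec\psi^{[t]}$, the $m$ new solutions are independent, and each is bad with probability at most $p(1-P_\varepsilon)+(1-p)I_t$. Therefore,
$$u_{t+1}\le E\left[\big(p(1-P_\varepsilon)+(1-p)I_t\big)^m\right]=p^m(1-P_\varepsilon)^m(1-u_t)+(1-P_\varepsilon p)^m u_t. \qquad ■$$

*Proof (of Lemma 1):* Since $0\le 1-P\le1-Pp$ and $0\le 1-b_t\le1$, inequality (4) gives
$$b_{t+1}\le(1-Pp)^m\,(b_t+p^m). \tag{8}$$
Let $w_t=P^{-1}t^{-r}$. The inequalities $r\le(m-1)/\tau$ and $r\le(m-1)P$ give, respectively,
$$p^{m-1}\le Pw_t\qquad\text{and}\qquad r/t\le(m-1)Pp. \tag{9}$$
We have $b_1\le1\le w_1$. If $b_t\le w_t$, then (8), (9), and $1+x\le e^x$ give
$$
\begin{aligned}
b_{t+1}&\le(1-Pp)^m(1+Pp)\,w_t\le e^{-(m-1)Pp}\,w_t\\
&\le e^{-r/t}\,w_t\le(1+1/t)^{-r}\,w_t=w_{t+1}.
\end{aligned} \tag{10}
$$
This proves (5) by induction. ■

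## Appendix II

This appendix contains the proof of Proposition 1, followed by an example with $\tau=1$. Again, $p=p_t$.

*Proof (of Proposition 1):* 1) This time, take $r=(m-1)/\tau$ and $w_t=P^{-1}(s/t)^r$. For $t\le s$, we have $b_t\le1\le w_t$. For $t\ge s$, both inequalities in (9) hold: the first because $s\ge1$, and the second because $t^{1-1/\tau}\ge1/(P\tau)$. So (10) carries the bound $b_t\le w_t$ from $t=s$ onward.

2) Given $\vec\psi^{[t]}$, each new solution is bad with probability at least $pQ+(1-p)I_t$. By independence, and since $(x+y)^m\ge x^m+y^m$ for $x,y\ge0$,
$$u_{t+1}\ge(pQ)^m+(1-p)^m u_t.$$
Let $\ell_t=Q^mp_t^{m-1}/m$. As $p_1=1$, we have $u_2\ge Q^m\ge\ell_2$. If $u_t\ge\ell_t$, then Bernoulli's inequality gives
$$u_{t+1}\ge\big(mp+(1-p)^m\big)\ell_t\ge\ell_t\ge\ell_{t+1}.$$
This proves (7). ■

Finally, let $\tau=1$. Take a positive kernel $a(\psi,\cdot)$ that does not depend on $\psi$, with $P=P_\varepsilon\in(0,1)$. Then (3) is an equality, so $u_2=(1-P)^m$. For $t\ge2$, the concavity of $x\mapsto x^P$ gives
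$$u_{t+1}\ge(1-P/t)^m u_t\ge(1-1/t)^{mP}u_t.$$
Hence $u_t\ge(1-P)^m(t-1)^{-mP}$ for $t\ge2$. If $mP<m-1$, then $u_t$ is not $O(t^{-(m-1)})$. Thus, for $\tau=1$, the exponent in Corollary 1 must depend on $P_\varepsilon$.
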